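# A short proof of the Frankowska–Lü second order necessary condition for evolution equations with final point equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frankowska and Lü obtained a second order necessary condition for $L^1$-local minimizers of a Mayer problem governed by a semilinear evolution equation. The control set is bounded and closed, the data are $C^2$ with bounded derivatives, and the final point equality constraint satisfies a controllability assumption. We give a short proof, in which a halving iteration produces an exact penalty and one separation produces the multiplier. Their relative interior and surjectivity hypotheses are not needed, and the same multiplier satisfies the Pontryagin minimum principle. Like the original proof, ours uses the bounds on second derivatives along the segments joining the optimal control to the control set. An example shows that the theorem fails if these bounds hold only on a nonconvex control set itself.

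**Mathematics Subject Classification.** 49K20, 49K27.

*Keywords and phrases:* Optimal control, evolution equation, second order necessary condition, exact penalty.

## 1. Introduction

Fix $T>0$, separable Hilbert spaces $H$ and $H_2$, and a nonempty bounded closed subset $U$ of a separable Banach space $H_1$. Let $A$ generate a $C_0$-semigroup on $H$, and let $\mathcal U$ be the set of measurable maps from $[0,T]$ to $U$. Given $x_0\in H$ and $f:[0,T]\times H\times H_1\to H$, we study the system

$$
x_t(t)=Ax(t)+f(t,x(t),a(t)),\qquad x(0)=x_0,\qquad a\in\mathcal U. \tag{1.1}
$$

The problem is to minimize $g_0(x(T))$ subject to

$$
g_j(x(T))\le 0\quad (j=1,\dots,r),\qquad h(x(T))=0, \tag{1.2}
$$

where $g_j:H\to\mathbb R$ and $h:H\to H_2$. The letter $C$ stands for constants whose value is unimportant. We assume the following.

**(A1)** *The map $f$ is measurable in its first variable and continuous in its third, and $|f(t,x,\omega)|\le C(1+|x|)$ on $[0,T]\times H\times U$.*

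**(A2)** *The maps $g_j$, $h$ and, for a.e. $t$, $f(t,\cdot,\cdot)$ are $C^2$ in the Fréchet sense. The first and second derivatives of $g_j$ and $h$ are bounded on $H$. Those of $f$ in the state and control variables are bounded on $[0,T]\times H\times U$.*

Each $a\in\mathcal U$ then determines a unique mild solution $x_a\in C([0,T];H)$, and these solutions are uniformly bounded. We call $a$ *admissible* if $x_a$ satisfies (1.2).

**Definition 1.1.** Let $\bar u$ be admissible and $\bar x=x_{\bar u}$. The pair $(\bar x,\bar u)$ is a *local minimizer* if $g_0(x_a(T))\ge g_0(\bar x(T))$ for all admissible $a$ in some $L^1(0,T;H_1)$-neighborhood of $\bar u$.

The second order condition for this problem is the main theorem of Frankowska and Lü [5, Thm. 2.5], which builds on the finite dimensional work [4]. In finite dimensions, Frankowska and Osmolovskii [7] obtained such a condition together with the maximum principle; it is noted in [5] that an infinite dimensional analogue was lacking. Related results concern strong minima [11], needle type critical directions on manifolds [2], and evolution systems with state constraints [6].

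Our purpose is to simplify the proof of [5, Thm. 2.5]. We keep the idea of [4, 5] that controllability allows one to restore the equality constraint. The argument changes in three places.

- **Restoring the constraint.** In [5] this rests on an inverse mapping theorem on metric spaces [3]. Its hypothesis is verified through contingent variations, a Scorza-Dragoni type theorem and the theory of set-valued integrals. Here we change the control on a finite union of intervals so as to halve $|h(x(T))|$, and repeat.
- **Finding the multiplier.** In [5] the separation takes place in a product of copies of $H$. It requires a relative interior hypothesis, a diagonal construction of feasible controls and several cases. Here the iteration shows that $|h|$ is an exact penalty, so the second order variations of $(g_0,\dots,g_r,h)$ avoid an *open* convex cone. A separating functional therefore exists, and it is itself the multiplier.
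- **The first order condition.** The variation used for halving also gives the minimum principle. No calculus of Clarke tangent cones is needed.

The individual devices are classical. The iteration is of Lyusternik–Graves type [8]. The passage from regularity to an exact penalty is due to Ioffe [10], who applied it to second order conditions for ordinary differential equations in [11]. Variations spread over many short intervals are standard in infinite dimensional control [12]. Beyond basic analysis, we quote only the variation of constants formula, the Hahn–Banach theorem and Castaing's representation theorem.

Section 2 states the theorem and compares it with [5]. Section 3 contains the lemmas, and Section 4 completes the proof. Section 5, which the proof does not use, gives two examples concerning the hypotheses.

## 2. Statement of the main results

Fix a local minimizer $(\bar x,\bar u)$. We write $f[t]=f(t,\bar x(t),\bar u(t))$, and likewise $f_x[t]$, $f_u[t]$, and so on. Derivatives of $g_j$ and $h$ written without a base point are taken at $\bar x(T)$. Put

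$$
\mathcal I=\{0\}\cup\big\{j\in\{1,\dots,r\}\ \big|\ \bar x(T)\in\partial\{g_j\le0\}\big\}.
$$

Taylor's formula in the control variable involves segments that may leave $U$. We require the bounds of (A2) there as well (see Remark 2.3).

**(A3)** *The derivatives $f_{xu}$ and $f_{uu}$ are uniformly bounded at the points $(t,\bar x(t),\bar u(t)+\theta(\omega-\bar u(t)))$, for a.e. $t$ and all $\omega\in U$, $\theta\in[0,1]$.*

For $\varphi\in L^1(0,T;H)$, let $S\varphi$ be the mild solution of

$$
z_t=Az+f_x[t]z+\varphi(t),\qquad z(0)=0,
$$

and put $S_T\varphi=(S\varphi)(T)$. The reachable set of the convexified linearization is

$$
R^L=\big\{S_T\varphi\ \big|\ \varphi\text{ measurable},\ \varphi(t)\in\overline{\rm co}\,f(t,\bar x(t),U)-f[t]\text{ a.e.}\big\}.
$$

It is convex and contains $0$. The first and second order adjacent sets to $U$ at $\omega\in U$ are

$$
\begin{aligned}
T^b_U(\omega)&=\{\kappa\in H_1\mid \operatorname{dist}(\omega+\delta\kappa,U)=o(\delta)\text{ as }\delta\to0^+\},\\
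T^{b(2)}_U(\omega,\kappa)&=\{v\in H_1\mid \operatorname{dist}(\omega+\delta\kappa+\delta^2v,U)=o(\delta^2)\text{ as }\delta\to0^+\}.
\end{aligned}
$$

**Definition 2.1.** Let $u\in L^2(0,T;H_1)$ and $y=S(f_u[\cdot]u)$. The pair $(y,u)$ is *critical* if

$$
h_xy(T)=0,\qquad g_{j,x}y(T)\le0\quad(j\in\mathcal I), \tag{2.1}
$$

and there is $c\in L^2(0,T)$ such that, for all small $\delta>0$,

$$
\operatorname{dist}(\bar u(t)+\delta u(t),U)\le c(t)\delta^2\quad\text{for a.e. }t. \tag{2.2}
$$

For a critical pair, define

$$
\begin{aligned}
\mathcal V&=\big\{v\in L^2(0,T;H_1)\ \big|\ v(t)\in T_U^{b(2)}(\bar u(t),u(t))\text{ a.e.}\big\},\\
Q(t)&=\tfrac12f_{xx}[t](y(t),y(t))+f_{xu}[t](y(t),u(t))+\tfrac12f_{uu}[t](u(t),u(t)),\\
R^{L(2)}&=\big\{S_T(f_u[\cdot]v+Q)\ \big|\ v\in\mathcal V\big\}.
\end{aligned}
$$

Let $\mathcal H(t,x,\omega,p)=\langle p,f(t,x,\omega)\rangle$. Given $(\alpha,\beta)\in\mathbb R^{r+1}\times H_2$, put $l=\sum_{j=0}^r\alpha_jg_j+\langle\beta,h\rangle$, and let $p$ be the mild solution of

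$$
-p_t=A^*p+f_x[t]^*p,\qquad p(T)=l_x(\bar x(T)). \tag{2.3}
$$

With $\mathcal H[t]=\mathcal H(t,\bar x(t),\bar u(t),p(t))$, and the same convention for derivatives, set

$$
\begin{aligned}
\Upsilon(t)&=\inf\big\{\mathcal H_u[t]v\ \big|\ v\in T_U^{b(2)}(\bar u(t),u(t))\big\},\\
\Omega&=l_{xx}(\bar x(T))(y(T),y(T))+\int_0^T\big(\mathcal H_{xx}[t](y,y)+2\mathcal H_{xu}[t](y,u)+\mathcal H_{uu}[t](u,u)\big)\,dt.
\end{aligned}
$$

**Theorem 2.2.** *Let $(\bar x,\bar u)$ be a local minimizer. Assume (A1)–(A3) and*

$$
0\in\operatorname{int}\operatorname{cl}h_x(R^L). \tag{2.4}
$$

*Let $(y,u)$ be a critical pair with $\mathcal V\ne\emptyset$. Then there are $\alpha\in\mathbb R_+^{r+1}\setminus\{0\}$ and $\beta\in H_2$ such that, with $p$ given by (2.3):*

(i) *$\alpha_j=0$ if $j\notin\mathcal I$ or $g_{j,x}y(T)<0$.*

(ii) *For a.e. $t$,*

$$
\mathcal H[t]=\min_{\omega\in U}\mathcal H(t,\bar x(t),\omega,p(t)).
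$$

*In particular, $\mathcal H_u[t]\kappa\ge0$ for all $\kappa\in T_U^b(\bar u(t))$, and hence for all $\kappa$ in the Clarke tangent cone to $U$ at $\bar u(t)$.*

(iii) *The function $\Upsilon$ is integrable, and*

$$
\frac12\Omega+\int_0^T\Upsilon(t)\,dt\ge0.
$$

**Remark 2.3.** Assumptions (A1) and (A2) are (H1) and (H3) of [5]. Assumption (A3) is automatic if $U$ is convex, or if the bounds in (A2) are read on the convex hull of $U$. It is not listed in [5], but it is used there: the estimate leading to [5, (3.22)] bounds $f_{xu}$ and $f_{uu}$ along such segments. It cannot simply be omitted, since Section 5.2 shows that [5, Thm. 2.5] is false when the bounds hold on $U$ alone.

**Remark 2.4.** With this reading, Theorem 2.2 contains [5, Thm. 2.5]. That theorem also assumes that $h_x$ is onto and that the following holds.

**(H4)** *The set $\Theta-\operatorname{cl}R^{L(2)}$, where $\Theta=\{w\in H\mid h_xw+\frac12h_{xx}(y(T),y(T))=0\}$, has nonempty interior relative to some closed subspace containing it.*

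(In [5], $R^{L(2)}$ is defined with $L^1$ selections. Its closure is the same, by truncation, since $\mathcal V\neq\emptyset$.) The conclusion in [5] has $(\alpha,\beta)\ne0$ in place of $\alpha\neq0$, and only the Clarke cone inequality in (ii). We do not treat the companion results [5, Thms. 2.8–2.13] on degenerate cases and smoothing semigroups.

The proof also gives the normality criterion [5, Thm. 2.7], without its additional density hypothesis.

**Corollary 2.5.** *In Theorem 2.2, suppose that some $w\in\operatorname{cl}R^{L(2)}$ satisfies*

$$
h_xw+\tfrac12h_{xx}(y(T),y(T))=0,\qquad g_{j,x}w+\tfrac12g_{j,xx}(y(T),y(T))<0\quad(j\in\mathcal I\setminus\{0\}).
$$

*Then one can take $\alpha_0=1$.*

## 3. Preliminaries

The hypotheses of Theorem 2.2 are in force in Sections 3 and 4, and $\|\cdot\|$ is the norm of $C([0,T];H)$.

We use the variation of constants formula in the following form (see [12, Chap. 2, Sect. 5]). Since $f_x[\cdot]$ is bounded and strongly measurable, there is a bounded, strongly continuous family of operators $\Phi(t,s)$, $0\le s\le t\le T$, such that $(S\varphi)(t)=\int_0^t\Phi(t,s)\varphi(s)\,ds$, and the solution of (2.3) is $p(t)=\Phi(T,t)^*p(T)$. Thus

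$$
\|S\varphi\|\le C|\varphi|_{L^1},\qquad \langle p(T),S_T\varphi\rangle=\int_0^T\langle p(t),\varphi(t)\rangle\,dt. \tag{3.1}
$$

### 3.1. Two facts about integrals

Both lemmas below are classical (compare [13] and [9], respectively). We include their short proofs.

**Lemma 3.1.** *For $\theta\in[0,1]$, the sets $E_n=\bigcup_{k=0}^{n-1}[kT/n,(k+\theta)T/n)$ have measure $\theta T$, and*

$$
S_T(\mathbf 1_{E_n}\varphi)\to\theta S_T\varphi\qquad\text{for every }\varphi\in L^1(0,T;H).
$$

*Consequently, $\operatorname{cl}S_T(\mathcal F)$ is convex whenever $\mathcal F\subset L^1(0,T;H)$ is stable under switching between two of its members on a measurable set.*

*Proof.* For continuous $\psi:[0,T]\to H$, uniform continuity gives $\int_{E_n}\psi\to\theta\int_0^T\psi$. By density this holds for all integrable $\psi$, and we take $\psi=\Phi(T,\cdot)\varphi$. For the last assertion, note that

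$$
S_T\big(\varphi_2+\mathbf 1_{E_n}(\varphi_1-\varphi_2)\big)\to\theta S_T\varphi_1+(1-\theta)S_T\varphi_2.\qquad\square
$$

Let $\Gamma:[0,T]\rightsquigarrow H_1$ have closed, a.e. nonempty values and a Lebesgue$\,\otimes\,$Borel measurable graph. Castaing's theorem [1, Thm. 8.1.4] provides measurable selections $\gamma_1,\gamma_2,\dots$ of $\Gamma$ whose values are dense in $\Gamma(t)$ for a.e. $t$.

**Lemma 3.2.** *Suppose that the set $\mathcal S$ of $L^2$ selections of such a map $\Gamma$ is nonempty. Let $\psi:[0,T]\times H_1\to\mathbb R$ be measurable in $t$ and continuous in the second variable, with $\psi(\cdot,v(\cdot))$ integrable for all $v\in\mathcal S$. Then $m(t)=\inf_{\Gamma(t)}\psi(t,\cdot)$ is measurable, its positive part is integrable, and*

$$
\int_0^Tm(t)\,dt=\inf_{v\in\mathcal S}\int_0^T\psi(t,v(t))\,dt.
$$

*Proof.* Fix $v_0\in\mathcal S$. For $i,k\in\mathbb N$, consider the function equal to $\gamma_i$ on $\{|\gamma_i|\le k\}$ and to $v_0$ elsewhere. These functions form a sequence $(v_n)$ in $\mathcal S$ whose values are dense in $\Gamma(t)$ for a.e. $t$. Hence the integrable functions $m_n=\min_{i\le n}\psi(\cdot,v_i(\cdot))$ decrease to $m$. Each $m_n$ equals $\psi(\cdot,v(\cdot))$ for some $v\in\mathcal S$ pieced together from $v_1,\dots,v_n$. Monotone convergence gives the inequality $\ge$, and the reverse inequality is clear. $\square$

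### 3.2. Two variations of the final state

For $a,b\in\mathcal U$, $x\in H$ and $\omega\in U$, put

$$
d(a,b)=\operatorname{meas}\{a\ne b\},\qquad \sigma(a)=|a-\bar u|_{L^1},\qquad \Delta_a(t)=f(t,\bar x(t),a(t))-f[t],
$$

$$
N(t,x,\omega)=f(t,x,\omega)-f[t]-f_x[t](x-\bar x(t)).
$$

Subtracting the equations for $x_a$ and $\bar x$ gives the identity on which both variations rest:

$$
x_a-\bar x=S\,N(\cdot,x_a,a). \tag{3.2}
$$

Moreover,

$$
\begin{aligned}
|N_x(t,x,\omega)|&\le C\big(|x-\bar x(t)|+|\omega-\bar u(t)|\big),\\
|N(t,x,\omega)-f_u[t](\omega-\bar u(t))|&\le C\big(|x-\bar x(t)|+|\omega-\bar u(t)|\big)^2.
\end{aligned} \tag{3.3}
$$

For $x=\bar x(t)$, both estimates follow from (A3) and Taylor's formula. The first extends to all $x$ by the bound on $f_{xx}$, and the second then extends by integrating the first.

Since $U$ is bounded, (3.3) gives $|\Delta_a|_{L^1}\le C\sigma(a)$. Gronwall's lemma gives $\|x_a-x_b\|\le C|f(\cdot,x_b,a)-f(\cdot,x_b,b)|_{L^1}$. Therefore

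$$
\|x_a-x_b\|\le C\,d(a,b),\qquad \|x_a-\bar x\|+|\Delta_a|_{L^1}\le C\sigma(a). \tag{3.4}
$$

The first variation moves the final state approximately in any direction of $R^L$, starting from any control near $\bar u$.

**Lemma 3.3.** *For all $b\in\mathcal U$, $z\in R^L$ and $\theta\in(0,1]$, there is $b'\in\mathcal U$ with*

$$
d(b',b)\le\theta T,\qquad |x_{b'}(T)-x_b(T)-\theta z|\le C\theta\big(\theta+\sigma(b)\big),
$$

*where $C$ is independent of $b$, $z$ and $\theta$.*

*Proof.* The set $Z=\operatorname{cl}\{S_T\Delta_a\mid a\in\mathcal U\}$ is convex by Lemma 3.1. For every $q\in H$, Lemma 3.2 with $\Gamma\equiv U$ gives

$$
\inf_{\zeta\in Z}\langle q,\zeta\rangle=\int_0^T\inf_{\omega\in U}\big\langle\Phi(T,t)^*q,\ f(t,\bar x(t),\omega)-f[t]\big\rangle\,dt\le\langle q,z\rangle,
$$

because a continuous linear functional has the same infimum on a set and on its closed convex hull. Hence $z\in Z$, and we may choose $a\in\mathcal U$ with $|S_T\Delta_a-z|\le\theta$.

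Put $\tau=\theta+\sigma(b)$ and $\varphi=f(\cdot,x_b,a)-f(\cdot,x_b,b)$. By (3.4),

$$
|\varphi-\Delta_a|_{L^1}\le C\|x_b-\bar x\|+|\Delta_b|_{L^1}\le C\tau.
$$

So $|S_T\varphi-z|\le C\tau$, and Lemma 3.1 provides a set $E$ of measure $\theta T$ with

$$
|S_T(\mathbf 1_E\varphi)-\theta z|\le C\theta\tau.
$$

Let $b'=a$ on $E$ and $b'=b$ elsewhere. By (3.2),

$$
x_{b'}(T)-x_b(T)=S_T(\mathbf 1_E\varphi)+S_T\big[N(\cdot,x_{b'},b')-N(\cdot,x_b,b')\big].
$$

By (3.4), the two trajectories are within $C\theta$ of each other and within $C\tau$ of $\bar x$. By (3.3), the bracket therefore has norm at most $C\theta(\tau+|b'(t)-\bar u(t)|)$ at time $t$. Since $\sigma(b')\le C\tau$, its $L^1$ norm is at most $C\theta\tau$. $\square$

The second variation follows the critical direction. The controls are chosen as in [5, Prop. 3.20].

**Lemma 3.4.** *For every $w\in R^{L(2)}$ there are $u_\delta\in\mathcal U$ such that, as $\delta\to0^+$,*

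$$
\sigma(u_\delta)=O(\delta),\qquad x_{u_\delta}(T)=\bar x(T)+\delta y(T)+\delta^2w+o(\delta^2).
$$

*Proof.* Write $w=S_T(f_u[\cdot]v+Q)$ with $v\in\mathcal V$, and put $q_\delta=\bar u+\delta u+\delta^2v$. Fix a dense sequence in $U$, and let $u_\delta(t)$ be its first term whose distance from $q_\delta(t)$ is less than $\operatorname{dist}(q_\delta(t),U)+\delta^3$. Then $u_\delta\in\mathcal U$. Writing $u_\delta=\bar u+\delta u+\delta^2v_\delta$, we have by (2.2)

$$
|v_\delta-v|\le\delta^{-2}\operatorname{dist}(q_\delta,U)+\delta\le c+|v|+\delta .
$$

Thus $v_\delta\to v$ a.e., with a common majorant in $L^2$. In particular $\sigma(u_\delta)=O(\delta)$, so $y_\delta=(x_{u_\delta}-\bar x)/\delta$ is uniformly bounded by (3.4).

Define $\varphi_\delta$ by $N(\cdot,x_{u_\delta},u_\delta)=\delta f_u[\cdot]u+\delta^2\varphi_\delta$. By (3.2) and (3.3),

$$
y_\delta=y+\delta S\varphi_\delta,\qquad |\varphi_\delta|\le C|v_\delta|+C\big(|y_\delta|+|u+\delta v_\delta|\big)^2.
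$$

So the $\varphi_\delta$ have a common integrable majorant, and $y_\delta\to y$ uniformly. For a.e. fixed $t$, Taylor's formula for $f(t,\cdot,\cdot)$ now gives $\varphi_\delta(t)\to f_u[t]v(t)+Q(t)$. By dominated convergence, $S_T\varphi_\delta\to w$. $\square$

### 3.3. An exact penalty

Optimality and assumption (2.4) enter the proof only through the next statement.

**Proposition 3.5.** *There is $K>0$ such that, for all $b\in\mathcal U$ with $\sigma(b)$ sufficiently small,*

$$
\max_{j\in\mathcal I}\big[g_j(x_b(T))-g_j(\bar x(T))\big]+K|h(x_b(T))|\ge0. \tag{3.5}
$$

*Proof.* Put $F(b)=h(x_b(T))$, so that $|F(b)|\le C\sigma(b)$. Choose $\rho>0$ such that $\operatorname{cl}h_x(R^L)$ contains the closed ball of radius $\rho$ about $0$.

**Step 1.** We claim that, for $\varepsilon>0$ small enough, every $b$ with $\sigma(b)\le\varepsilon$ admits $b'\in\mathcal U$ with

$$
|F(b')|\le\tfrac12|F(b)|,\qquad d(b',b)\le\tfrac T\rho|F(b)|. \tag{3.6}
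$$

If $F(b)=0$, take $b'=b$. Otherwise put $\theta=|F(b)|/\rho$. Then $\theta\le C\varepsilon$, so $\theta\le1$ for small $\varepsilon$. Since $-F(b)/\theta$ has norm $\rho$, some $z\in R^L$ satisfies

$$
|F(b)+\theta h_xz|\le\tfrac14|F(b)|.
$$

Take $b'$ from Lemma 3.3. The points $x_{b'}(T)$ and $x_b(T)$ are within $C\theta$ of each other and within $C\varepsilon$ of $\bar x(T)$. Since the second derivative of $h$ is bounded, the lemma gives

$$
|F(b')-F(b)-\theta h_xz|\le C\varepsilon\theta=\frac{C\varepsilon}{\rho}|F(b)|,
$$

with $C$ independent of $b$ and $\varepsilon$. This proves (3.6) once $C\varepsilon\le\rho/4$.

Decrease $\varepsilon$ so that $\bar u$ is optimal among admissible controls with $\sigma\le\varepsilon$, and so that every control with $\sigma\le\varepsilon$ satisfies the inequality constraints with $j\notin\mathcal I$. The latter is possible because $\bar x(T)$ is interior to $\{g_j\le0\}$ for those $j$.

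**Step 2.** Let $\sigma(b)$ be so small that $\sigma(b)+2T\rho^{-1}|F(b)|\operatorname{diam}U\le\varepsilon$. Put $b_0=b$ and $b_{n+1}=b_n'$. By induction,

$$
|F(b_n)|\le2^{-n}|F(b)|,\qquad \sum_{k<n}d(b_{k+1},b_k)\le\frac{2T}\rho|F(b)|,\qquad \sigma(b_n)\le\varepsilon,
$$

so Step 1 applies at every stage. By the Borel–Cantelli lemma, $b_n(t)$ is eventually constant for a.e. $t$. The limit $b_\infty\in\mathcal U$ satisfies $d(b_n,b_\infty)\to0$, and (3.4) gives

$$
F(b_\infty)=0,\qquad\sigma(b_\infty)\le\varepsilon,\qquad\|x_{b_\infty}-x_b\|\le C|F(b)|.
$$

The $g_j$ are Lipschitz, so $g_j(x_{b_\infty}(T))\le g_j(x_b(T))+K|F(b)|$ for all $j$, with $K$ independent of $b$. If (3.5) failed, $b_\infty$ would be admissible and would have strictly smaller cost than $\bar u$. $\square$

## 4. Proofs of the main results

*Proof of Theorem 2.2.* Put $G=(g_0,\dots,g_r,h)$ and $\mathcal J=\{j\in\mathcal I\mid g_{j,x}y(T)=0\}$. Define

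$$
\begin{aligned}
W&=R^{L(2)}+\bigcup_{s>0}sR^L,\\
M(w)&=G_xw+\tfrac12G_{xx}(y(T),y(T)),\\
\mathcal O&=\big\{(\xi,\eta)\in\mathbb R^{r+1}\times H_2\ \big|\ \xi_j+K|\eta|<0\text{ for all }j\in\mathcal J\big\}.
\end{aligned}
$$

The set $\mathcal O$ is nonempty, open, convex and invariant under positive scaling. The set $\operatorname{cl}R^{L(2)}$ is nonempty, and it is convex by Lemma 3.1. Hence $\operatorname{cl}W$ and its affine image $M(\operatorname{cl}W)$ are nonempty and convex.

**Step 1.** We show that $M(\operatorname{cl}W)\cap\mathcal O=\emptyset$. Since $\mathcal O$ is open, it suffices to consider points $w+sz$ with $w\in R^{L(2)}$, $s>0$ and $z\in R^L$.

Take $u_\delta$ from Lemma 3.4, and apply Lemma 3.3 with $b=u_\delta$ and $\theta=s\delta^2$. We obtain controls $b_\delta$ with $\sigma(b_\delta)\to0$ and

$$
x_{b_\delta}(T)=\bar x(T)+\delta y(T)+\delta^2(w+sz)+o(\delta^2).
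$$

Let $(\xi,\eta)=M(w+sz)$. Since $h(\bar x(T))=0$ and $h_xy(T)=0$, Taylor's formula gives

$$
g_j(x_{b_\delta}(T))-g_j(\bar x(T))+K|h(x_{b_\delta}(T))|=\delta\,g_{j,x}y(T)+\delta^2(\xi_j+K|\eta|)+o(\delta^2).
$$

If $(\xi,\eta)$ belonged to $\mathcal O$, then by (2.1) the right side would be negative for all $j\in\mathcal I$ and all small $\delta$. This contradicts (3.5).

**Step 2.** By the Hahn–Banach theorem, there is $\lambda=(\alpha,\beta)\ne0$ such that $\langle\lambda,\cdot\rangle\le0$ on $\operatorname{cl}\mathcal O$ and

$$
\langle\lambda,M(w)\rangle\ge0\qquad\text{for all }w\in\operatorname{cl}W. \tag{4.1}
$$

The set $\operatorname{cl}\mathcal O$ contains every $(\xi,0)$ with $\xi_j\le0$ for $j\in\mathcal J$. Hence $\alpha_j\ge0$ for $j\in\mathcal J$ and $\alpha_j=0$ otherwise, which proves (i). It also contains $(-K|\beta|(1,\dots,1),\beta)$, so $|\beta|\le K\sum_j\alpha_j$. Since $\lambda\neq0$, it follows that $\alpha\ne0$.

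**Step 3.** Let $p$ solve (2.3). Then

$$
\langle\lambda,M(w)\rangle=\langle p(T),w\rangle+\tfrac12l_{xx}(\bar x(T))(y(T),y(T)).
$$

Take $w=S_T(f_u[\cdot]v+Q+s\Delta_a)$ in (4.1) and use (3.1). For all $v\in\mathcal V$, $a\in\mathcal U$ and $s>0$, we get

$$
\frac12\Omega+\int_0^T\mathcal H_u[t]v(t)\,dt+s\int_0^T\big(\mathcal H(t,\bar x(t),a(t),p(t))-\mathcal H[t]\big)\,dt\ge0. \tag{4.2}
$$

Letting $s\to\infty$ shows that the last integral is nonnegative for every $a$. By Lemma 3.2, the nonpositive function $\inf_{\omega\in U}\mathcal H(t,\bar x(t),\omega,p(t))-\mathcal H[t]$ has nonnegative integral, so it vanishes a.e. This is the minimum principle. Differentiating it along adjacent directions gives the rest of (ii).

Finally, take $a=\bar u$ in (4.2), and let $\Gamma(t)=T_U^{b(2)}(\bar u(t),u(t))$. The quotient

$$
\delta^{-2}\operatorname{dist}(\bar u(t)+\delta u(t)+\delta^2v,U)
$$

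is $1$-Lipschitz in $v$, so $\Gamma(t)$ is closed. It is also jointly measurable in $(t,v)$ and continuous in $\delta>0$. Its convergence to zero can therefore be tested on rational $\delta$, so $\Gamma$ has measurable graph. Lemma 3.2 shows that $\Upsilon$ is measurable with integrable positive part, and that

$$
\int_0^T\Upsilon(t)\,dt=\inf_{v\in\mathcal V}\int_0^T\mathcal H_u[t]v(t)\,dt\ge-\frac12\Omega .
$$

This proves (iii). $\square$

*Proof of Corollary 2.5.* If the multiplier just constructed had $\alpha_0=0$, then $\alpha_j>0$ for some $j\in\mathcal I\setminus\{0\}$. The given $w$ would then violate (4.1). So $\alpha_0>0$, and we rescale. $\square$

## 5. Two examples

In both examples $T=1$, $A=0$, $x_0=0$ and $H_2=\ell^2$. We take $r=1$ and $g_1\equiv-1$, so that $\mathcal I=\{0\}$.

### 5.1. A problem in which (H4) fails

Let $H=\mathbb R\times\ell^2$ and $H_1=\ell^2$, and let $\ell^2_+$ be the cone of nonnegative sequences. Put

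$$
U=\{\omega\in\ell^2_+\mid|\omega|\le1\}\cup\{\omega\in\ell^2\mid|\omega|=2\},
$$

$$
f(t,x,\omega)=(|\omega|^2,\omega),\qquad g_0(x)=x_1,\qquad h(x)=x_2.
$$

The control $\bar u=0$ is optimal, and (A1)–(A3) hold. So does (2.4), since $h_x(R^L)$ contains the unit ball.

For the critical pair $(0,0)$ we have $0\in\mathcal V$, $R^{L(2)}=\{0\}\times\ell^2_+$ and $\Theta=\mathbb R\times\{0\}$. The set $\Theta-\operatorname{cl}R^{L(2)}=\mathbb R\times(-\ell^2_+)$ spans $H$ and has empty interior. Thus (H4) does not follow from the hypotheses of Theorem 2.2.

### 5.2. Derivative bounds on $U$ alone do not suffice

We construct a problem that satisfies (A1), (A2), (2.4), (H4), $\mathcal V\ne\emptyset$ and the surjectivity of $h_x$, but for which no $(\alpha,\beta)\neq0$ with $\alpha\ge0$ satisfies (i) and (iii).

**The data.** Let $H=\mathbb R\times\mathbb R\times\ell^2$ and $H_1=\mathbb R\times\ell^2$. Put

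$$
\Sigma=\{0\}\cup\{\pm k^{-1/2}\mid k\ge1\},\qquad U=\Sigma\times\big\{b\in\ell^2\ \big|\ |b|\in\{0,1\}\big\}.
$$

Then $\operatorname{dist}(s,\Sigma)=O(|s|^3)$ as $s\to0$.

For $n\ge1$, choose a smooth function $\phi_n:\mathbb R\to\mathbb R$ that is the identity near $[-2^{-n},2^{-n}]$ and vanishes near the finitely many points of $\Sigma$ outside this interval. On $\Sigma$ we have $|\phi_n|\le2^{-n}$, $|\phi_n'|\le1$ and $\phi_n''=0$.

Let $(e_n)_{n\ge1}$ be the standard basis of $\ell^2$, and put $e_0=0$. For $t\in I_n=(2^{-n},2^{1-n}]$, define

$$
f(t,x,(s,b))=\big(|b|^2,\ \ 2\,\mathbf 1_{I_1}(t)\phi_1(s),\ \ b+\phi_n(s)(e_n-2e_{n-1})\big),
$$

and let $f=0$ at $t=0$. Take $g_0(x)=8x_1-\sin^2x_2$ and $h(x)=x_3$. Then (A1) and (A2) hold, $h_x$ is onto, and $h_x(R^L)$ contains the unit ball.

**Optimality of $\bar u=0$.** For a control $(s,b)$, put $\mu=\int_0^1|b|\,dt$, and let $m_n$ be the mean of $\phi_n(s(\cdot))$ over $I_n$. Then

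$$
x(1)=\Big(\mu,\ \ m_1,\ \ \int_0^1b\,dt+\sum_{n\ge1}2^{-n}(m_n-m_{n+1})e_n\Big).
$$

Admissibility forces $|m_n-m_{n+1}|\le2^n\mu$. Since $|m_n|\le2^{-n}$, we get $|m_1|\le2^{-n}+2^n\mu$ for every $n$. If $m_1\neq0$, choose $n$ with $|m_1|/4<2^{-n}\le|m_1|/2$; this gives $m_1^2\le8\mu$. Hence $g_0(x(1))\ge0$, and $\bar u=0$ is a global minimizer.

**A critical pair.** Take $u\equiv(1,0)$. Then $y(1)=(0,1,0)$, and $(y,u)$ is critical. Moreover $T_U^{b(2)}(0,u(t))=\mathbb R\times\{0\}$ and $Q=0$.

Thus $0\in\mathcal V$, and $R^{L(2)}$ is a linear subspace of $\{0\}\times\mathbb R\times\ell^2$. It contains $(0,1,0)$, $(0,2,e_1)$ and $(0,0,e_n-2e_{n-1})$ for $n\ge2$, so it is dense in that space. Since $\Theta=\mathbb R^2\times\{0\}$, we have $\Theta-\operatorname{cl}R^{L(2)}=H$, and (H4) holds.

**Failure of the conclusion.** By (i), $\alpha_1=0$. The adjoint state is $p\equiv(8\alpha_0,0,\beta)$, and for $t\in I_n$,

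$$
\Upsilon(t)=\inf_{v\in\mathbb R}v\,\langle\beta,e_n-2e_{n-1}\rangle .
$$

Integrability of $\Upsilon$ forces $\beta=0$. Then $\alpha_0>0$ and $\Upsilon=0$, so

$$
\frac12\Omega+\int_0^1\Upsilon(t)\,dt=-\alpha_0<0 .
$$
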